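\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Sharp Cumulative Error Estimates for the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{symmetric eigenvalue problem, Lanczos method, convergence curve, matrix-vector complexity}
\subjclass{65F15, 15A18, 42C05}

\begin{document}

\begin{abstract}
Let $\eps_m$ be the relative error in the largest eigenvalue after $m$ steps of the Lanczos method, run in exact arithmetic on an $n\times n$ real symmetric matrix from a uniformly random vector. The gap-free estimate $\E\eps_m=O(\ln^2n/m^2)$ is known to need its logarithm, but the matrices that show this depend on $m$. We study what a single matrix can do over an entire run. For every matrix, we prove that $\E\sum_m\sqrt{\eps_m}\le\frac\pi4\ln n+3$. Up to the additive constant, this is the best guarantee possible for any adaptive randomized algorithm that reports an approximate eigenvector after each matrix-vector product. The bound follows from a deterministic inequality whose sharp constant is a zero of a Bessel function. We deduce that the dimension-free rate suggested by Kuczy\'nski and Wo\'zniakowski holds on every matrix at most scales: $\E\eps_m\le K^2/m^2$ outside a set of iterations of logarithmic density at most $\pi/(4K)+o(1)$. Finally, we characterize all limiting convergence curves of the method on every time scale between $\ln n$ and $n/\ln^3n$.
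\end{abstract}

\maketitle

\section{Introduction}

Given a symmetric matrix $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and a unit vector $b$, the Lanczos method uses $m$ matrix-vector products to build an orthonormal basis of
$$\K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$$
in which the compression of $A$ is a tridiagonal matrix $T_m$. The eigenvalues $\lambda_1^{(m)}\ge\lambda_2^{(m)}\ge\cdots$ of $T_m$ are the Ritz values. Our subject is the non-increasing sequence of relative errors
$$\eps_m=\eps_m(A,b)=\frac{\lambda_1-\lambda_1^{(m)}}{\lambda_1-\lambda_n},\qquad m=1,2,\dots.$$

The classical estimates of Kaniel, Paige, and Saad \cite{saad} say little when $\lambda_1-\lambda_2$ is small. Kuczy\'nski and Wo\'zniakowski \cite{kw} removed the gap by drawing $b$ from the uniform distribution $\mathcal U(S^{n-1})$ on the sphere. They proved that
\begin{equation}\label{eqn:kw}
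\E\,\eps_m\le .103\,\frac{\ln^2\big(n(m-1)^4\big)}{(m-1)^2}\qquad(n\ge8,\ m\ge4).
\end{equation}
Their experiments showed errors of order $m^{-2}$, and they suggested that the logarithm might be unnecessary. It has since been shown to be necessary \cite{ser,urschel}.

These lower bounds choose $m$ first and then construct a matrix. In a computation the order is reversed: the matrix is given, and $m$ grows. It is therefore natural to ask whether one matrix can have error of order $\ln^2n/m^2$ throughout a run, and, more generally, which convergence curves are possible. We show that every run is subject to a budget on the sum of the numbers $\sqrt{\eps_m}$, and that the dimension enters through the size of this budget.

\begin{example}
For the one-dimensional discrete Laplacian and fixed $m$, the error $\eps_m$ tends to $\sin^2(\pi/4m)$ as $n\to\infty$ (compare \cite[Sections 4 and 6]{urschel}). The square roots of these limits, summed over $m\le n$, give $\frac\pi4\ln n+O(1)$. At the other extreme, Section 4 constructs matrices on which $\sqrt{\eps_m}$ stays near $\ln n/(4s)$ for $s$ steps, where $\ln n\ll s\le n/\ln^3n$. These steps contribute about $\frac14\ln n$, whatever the value of $s$. Both totals are far below the order $\ln^2n$ that \eqref{eqn:kw} allows.
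\end{example}

The Laplacian is usually regarded as a typical input. We will see that, over a whole run, its curve is the worst possible.

\subsection{Related Work}
Urschel \cite{urschel} extended \eqref{eqn:kw} to higher moments with a better constant, and proved lower bounds with explicit constants, including $.015\ln^2n/(m^2\ln^2\ln n)$ for $m=\Theta(\ln n)$. He obtained dimension-free estimates under regularity assumptions on the spectrum. He also observed that $m^2\eps_m$ settles near $j_\alpha^2/4$ for spectra with a Jacobi limiting density, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$, and argued that the rate $m^{-2}$ is typical. That observation is our starting point. Gap-free estimates for block methods appear in \cite{tropp}, and the sharpness of gap-dependent estimates is studied in \cite{li}.

For general matrix-vector algorithms, Simchowitz, El Alaoui, and Recht \cite{ser} proved that order $\eps^{-1/2}\ln n$ products are needed for error $\eps$ once $n$ exceeds a polynomial in $1/\eps$. Braverman, Hazan, Simchowitz, and Woodworth \cite{bhsw} used a Wishart matrix to prove that order $n$ products are needed for error of order $n^{-2}$. We use their ensemble, and their observation that its Schur complements remain Wishart under adaptive queries. Both lower bounds concern one accuracy fixed in advance.

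Whole convergence histories have been studied from other directions. A specially chosen initial vector can delay convergence almost until the last step \cite{scott}, and any non-increasing residual curve is possible for GMRES \cite{gps}. When $m$ is proportional to $n$ and the spectrum has a suitably regular limit, potential theory describes the Ritz values and bounds the error of conjugate gradients by an integral of Green functions \cite{bk,kuijlaars}. The integral in Theorem \ref{thm:curves} is of this type. In convex optimization, summability of the errors has been used to improve a worst-case rate on each fixed problem \cite{ap}. We know of no earlier estimate of this kind for Ritz values.

\subsection{Contributions and Remainder of Paper}
Our main result, Theorem \ref{thm:main}, states that for a random initial vector and every symmetric matrix,
$$\E\sum_{m\ge1}\sqrt{\eps_m}\le\frac\pi4\ln n+3.$$
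It also states that no adaptive randomized algorithm, judged by the Rayleigh quotient of the vector it reports after each product, can guarantee less than $\frac\pi4\ln n-O(1)$. The Lanczos method is thus minimax optimal for this cumulative error up to an additive constant. If the run is stopped at $M=n^{1/(2\alpha+2)}$, with $\alpha\ge-1/2$ fixed, the worst case for Lanczos is $(j_\alpha/2+o(1))\ln M$. So the constants observed in \cite{urschel} are extremal among all matrices. The upper bounds come from one non-asymptotic inequality for an arbitrary initial vector, Theorem \ref{thm:sum}.

Theorem \ref{thm:curves} characterizes the possible convergence curves. On each time scale between $\ln n$ and $n/\ln^3n$, a suitably rescaled non-increasing curve is a limit of Lanczos errors if and only if the area under it is at most $1/4$. Theorem \ref{thm:mean} treats the expected error in \eqref{eqn:kw}. It shows that, with no assumption on the spectrum, the logarithm is absent at most iterations in the sense of logarithmic density. Corollary \ref{cor:arb} gives a gap-free cumulative bound on the distance from any eigenvalue to the nearest Ritz value.

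Section 2 collects basic tools. Section 3 proves the cumulative estimates, Section 4 treats convergence curves, and Section 5 treats expected error and arbitrary eigenvalues. Section 6 compares the results with the experiments of \cite{urschel}.

\section{Preliminary Results}

We work in exact arithmetic. Let $\mathcal S^n$ be the set of real symmetric $n\times n$ matrices that are not multiples of $I$, and let $\mathcal P_k$ be the real polynomials of degree at most $k$. After a shift and a scaling, $\lambda_1=1$ and $\lambda_n=0$. If $\mu$ is the spectral measure of $I-A$ at $b$, then
\begin{equation}\label{eqn:poly}
\eps_m=\eps_m(\mu):=\min_{P\in\mathcal P_{m-1}}\frac{\int xP^2\,d\mu}{\int P^2\,d\mu},
\end{equation}
where the denominator is required to be non-zero. For $b\sim\mathcal U(S^{n-1})$ we may take $\mu=\sum_iY_i\delta_{1-\lambda_i}$ in \eqref{eqn:poly}, with independent $Y_i\sim\chi_1^2$.

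In constructions we require only that $\lambda_1=1$ and $\lambda_n\ge0$. The relative error is then at least $\eps_m(\mu)$, and the statements of this section hold for $\eps_m(\mu)$.

Suppose that $b$ is not orthogonal to the top eigenspace, so that $\mu$ has an atom at $0$. Let $d$ be the number of atoms and $p_0,\dots,p_{d-1}$ the orthonormal polynomials of $\mu$. For $m<d$, the number $\eps_m$ is the smallest zero of $p_m$, it lies in $(0,1)$, and $p_m(x)/(x-\eps_m)$ is a minimizer in \eqref{eqn:poly}. For $m\ge d$ the Krylov subspace no longer grows, and $\eps_m=0$.

Let $\varphi$ be the normalized projection of $b$ onto the top eigenspace. It lies in $\K_d$, and its coordinate vector $u$ in the Lanczos basis is the top eigenvector of $T_d$. The off-diagonal entries $\beta_k$ of $T_d$ are positive, so $u$ is positive. Let $z_k$ be the normalized projection of $\varphi$ onto $\K_k$, and set
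$$c_k=(z_k^T\varphi)^2,\qquad\rho_k=z_k^T(I-A)z_k.$$
Thus $c_k=u_1^2+\dots+u_k^2$ for $k\le d$, $c_1=\cos^2\angle(b,\varphi)$, and $\rho_1=\eps_1$. The first lemma is a form of the conjugacy of residuals in the conjugate residual method.

\begin{lemma}\label{lm:green}
For $j\le k<d$, we have $z_j^Tz_k=\sqrt{c_j/c_k}$ and $\rho_k=\beta_ku_ku_{k+1}/c_k$. For $m<d$, the compression of $I-A$ to $\K_m$ has inverse $\sum_{k\le m}\rho_k^{-1}z_kz_k^T$. In particular,
\begin{equation}\label{eqn:green}
\frac1{\eps_m}=\Big\|\sum_{k=1}^m\rho_k^{-1}z_kz_k^T\Big\|.
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $\sqrt{c_k}\,z_k$ are $(u_1,\dots,u_k,0,\dots,0)$, which gives the inner products. Since $(I-T_d)u=0$, the first $k$ coordinates of $\sqrt{c_k}\,(I-A)z_k$ are $0,\dots,0,\beta_ku_{k+1}$. This gives $\rho_k$ and shows that $z_j^T(I-A)z_k=0$ for $j<k$. Hence $z_1,\dots,z_m$ is an $(I-A)$-orthogonal basis of $\K_m$, and the formula for the inverse follows.
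\end{proof}

Next we apply the Chebyshev argument of Kaniel and Paige between two steps of a run. Write $\gamma_m=\artanh\sqrt{\eps_m}$.

\begin{lemma}\label{lm:cosh}
If $c_1\ge e^{-L}$ and $1=m_0<m_1<\dots<m_r$, then
\begin{equation}\label{eqn:cosh}
\sum_{i=1}^r\ln\cosh\big(2(m_i-m_{i-1})\gamma_{m_i}\big)\le\frac L2.
\end{equation}
Moreover, $\sum_{m\ge1}m\,\eps_m\le(L+2)^2$.
\end{lemma}

\begin{proof}
Let $k<m$, and let $P$ be the Chebyshev polynomial of degree $m-k$ for $[0,1-\eps_m]$. Then $|P|\le1$ on this interval and $P(1)=\cosh(2(m-k)\gamma_m)$. The vector $y=P(A)z_k$ lies in $\K_m$ and is unchanged if $A$ is replaced by its compression to $\K_m$. Hence $\|y\|\le1$, and
$$P(1)\sqrt{c_k}=y^T\varphi\le\sqrt{c_m}.$$
Multiplying these inequalities gives \eqref{eqn:cosh}.

Now take $m_i=2^i$ and put $t_i=2^i\gamma_{2^i}$. By \eqref{eqn:cosh}, each $t_i\le L/2+1$. Since $\ln\cosh t\ge t^2/(2+2t)$, we get $\sum_{i\ge1}t_i^2\le L(2+L/2)$. Finally, $\sum_mm\,\eps_m\le1+2\sum_{i\ge1}t_i^2$ by monotonicity.
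\end{proof}

The last lemma turns a measure into a matrix that is hard for a random initial vector. As in \cite{urschel}, the idea is to use repeated eigenvalues.

\begin{lemma}\label{lm:realize}
For each $n$, let $\mu=\sum_{i=0}^Nw_i\delta_{x_i}$ be a probability measure with $N+1\ge2$ atoms in $[0,1]$, where $x_0=0$. Let $e_1\ge\dots\ge e_N>0$ satisfy $\eps_m(\mu)\ge e_m$. Put $\omega=\ln^2n/n$, and let $\nu$ be the number of atoms with $x_i\le e_1$ and $w_i<\omega$. Suppose that $N\omega\to0$ and $(\nu+1)\omega/w_0\to0$. Then there are $A_n\in\mathcal S^n$ such that, for $b\sim\mathcal U(S^{n-1})$ and with probability $1-o(1)$,
$$\cos^2\angle(b,\varphi)=(1+o(1))w_0\qquad\text{and}\qquad\eps_m(A_n,b)\ge(1-o(1))e_m\quad\text{uniformly in }m\le N.$$
\end{lemma}

\begin{proof}
Let $w_i'=\max\{w_i,\omega\}$ and $\mu'=\sum_iw_i'\delta_{x_i}$. Then $\sum_iw_i'=1+o(1)$, and $w_0'=w_0$ for large $n$. Choose integers $n_i$ with sum $n$, each within $1$ of $nw_i'/\sum_jw_j'$. Give $A_n$ the eigenvalue $1-x_i$ with multiplicity $n_i$. The random weight at $x_i$ is a $\chi^2_{n_i}$ variable with $n_i\ge\frac12\ln^2n$. By the Chernoff bound and a union bound, with probability $1-o(1)$ these weights equal $(1+o(1))nw_i'$, uniformly in $i$. By \eqref{eqn:poly}, it remains to show that $\eps_m(\mu')\ge(1-o(1))e_m$.

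Let $P\in\mathcal P_{m-1}$ satisfy $\int P^2d\mu=1$. The zeros of $p_1,\dots,p_{m-1}$ are at least $e_m$, so for $x\in[0,e_m]$,
$$P(x)^2\le\sum_{k<m}p_k(x)^2\le\sum_{k<m}p_k(0)^2\le\frac1{w_0}.$$
With $R=\int_{x>e_m}P^2\,d(\mu'-\mu)\ge0$, the quotient in \eqref{eqn:poly} for $\mu'$ is therefore at least
$$\frac{e_m(1+R)}{1+R+\nu\omega/w_0}\ge(1-o(1))e_m.$$
\end{proof}

\section{Cumulative Lower Bounds and Matching Upper Bounds}

A \emph{matrix-vector algorithm} chooses a vector $v_m$ at step $m$, receives $Av_m$, and then reports a unit vector $y_m$. Each choice may be any measurable function of the products received so far and of internal randomness. The error of the algorithm is $\tilde\eps_m=(\lambda_1-y_m^TAy_m)/(\lambda_1-\lambda_n)$. For the Lanczos method reporting its top Ritz vector, $\tilde\eps_m=\eps_m$. In this section we prove two theorems.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $b\sim\mathcal U(S^{n-1})$.
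\begin{enumerate}[(i)]
\item For every $A\in\mathcal S^n$,
$$\E\sum_{m\ge1}\sqrt{\eps_m}\le\frac\pi4\ln n+3.$$
\item There is an absolute constant $C$ such that, for every matrix-vector algorithm,
$$\sup_{A\in\mathcal S^n}\E\sum_{m=1}^n\sqrt{\tilde\eps_m}\ge\frac\pi4\ln n-C.$$
\item For fixed $\alpha\ge-1/2$ and $M=\lfloor n^{1/(2\alpha+2)}\rfloor$, as $n\to\infty$,
$$\sup_{A\in\mathcal S^n}\E\sum_{m=1}^M\sqrt{\eps_m}=\Big(\frac{j_\alpha}2+o(1)\Big)\ln M.$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sum}
Let $A\in\mathcal S^n$, let $b$ be a unit vector, and let $L,D>0$. If $\cos^2\angle(b,\varphi)\ge e^{-L}$ and $\eps_M\ge e^{-D}\eps_1$, then
\begin{equation}\label{eqn:sum}
\sum_{m=2}^M\sqrt{\eps_m}\le\frac D4\,j_{L/D-1}.
\end{equation}
For each fixed value of $L/D$, the factor $j_{L/D-1}$ cannot be replaced by a smaller constant.
\end{theorem}

The lower bounds are Lemmas \ref{lm:jacobi} and \ref{lm:wishart}. The upper bounds are deduced from Lemmas \ref{lm:rho} and \ref{lm:clock} at the end of the section. We begin with the lower bounds, and recall some facts about Jacobi polynomials.

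\begin{proposition}[{\cite[(4.1.1), (4.3.3), Theorems 7.32.1 and 8.1.2]{szego}}]\label{prop:jac}
Fix $\alpha>-1$, and let $p_k$ be the orthonormal polynomials of the probability density proportional to $x^\alpha(1-x)^{-1/2}$ on $[0,1]$. The smallest zero $\xi_k$ of $p_k$ satisfies $k^2\xi_k\to j_\alpha^2/4$, and $p_k(0)^2=O((k+1)^{2\alpha+1})$. If $\alpha\ge-1/2$, then $|p_k|\le|p_k(0)|$ on $[0,1]$.
\end{proposition}

\begin{lemma}\label{lm:jacobi}
The last sentence of Theorem \ref{thm:sum} and the lower bound in Theorem \ref{thm:main}(iii) hold.
\end{lemma}

\begin{proof}
Let $\mu=\sum_{i=0}^Nw_i\delta_{x_i}$ be the Gauss--Radau rule with $x_0=0$ for the density in Proposition \ref{prop:jac}. It is exact on $\mathcal P_{2N}$. Hence $1/w_i=\sum_{k\le N}p_k(x_i)^2$, and $\eps_m(\mu)=\xi_m$ for $m\le N$. Therefore
$$\frac1{w_0}=O(N^{2\alpha+2}),\qquad\frac{\xi_1}{\xi_N}=O(N^2),\qquad\sum_{m=2}^N\sqrt{\xi_m}=\Big(\frac{j_\alpha}2+o(1)\Big)\ln N.$$
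The hypotheses of Theorem \ref{thm:sum} hold with $M=N$, $D=2\ln N+O(1)$, and $L=(\alpha+1)D$. Letting $N\to\infty$ proves the first claim.

If $\alpha\ge-1/2$, then $w_i\ge w_0$ for all $i$. With $N=\lfloor(n/\ln^3n)^{1/(2\alpha+2)}\rfloor$, Lemma \ref{lm:realize} applies with $e_m=\xi_m$ and $\nu=0$. Since $N\le M$ and $\ln N\sim\ln M$, the second claim follows.
\end{proof}

For general algorithms we use a \emph{square Wishart matrix} $W=XX^T$, where $X$ is a square matrix of independent standard Gaussians. The law of $W$ is orthogonally invariant.

\begin{proposition}\label{prop:wish}
Let $W$ be square Wishart on $\mathbb R^k$, and let $v$ be a fixed unit vector.
\begin{enumerate}[(i)]
\item We have $W=\delta(v+r)(v+r)^T+W'$, where $\delta\sim\chi_k^2$, $\sqrt\delta\,r$ is standard Gaussian on $v^\perp$, $W'$ is square Wishart on $v^\perp$, and these three are independent.
\item $\E\sqrt{\lambda_{\max}(W)}\le2\sqrt k$ and $\E\lambda_{\min}(W)\le2/k$.
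\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is the first step of the Bartlett decomposition \cite[Section 3.2]{muirhead}. The bound on $\lambda_{\max}$ is in \cite[Theorem II.13]{ds}. The eigenvalues of $W$ have joint density proportional to $\prod_ix_i^{-1/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$ \cite{muirhead}. Shifting each $x_i$ by $t$ shows that $\mathbb P[\lambda_{\min}>t]\le e^{-kt/2}$.
\end{proof}

\begin{lemma}\label{lm:wishart}
Let $A=-W$, with $W$ square Wishart on $\mathbb R^n$ and $n\ge10$. For every matrix-vector algorithm and $2\le m\le n/2$,
$$\E\sqrt{\tilde\eps_{m-1}}\ge\frac\pi{4m}-O\Big(\frac1{m^2}+\frac1{\sqrt{mn}}\Big),$$
with an absolute implied constant. Summing over $m$ gives Theorem \ref{thm:main}(ii).
\end{lemma}

\begin{proof}
The idea is that, however the queries are chosen, the scaled inverse Cholesky factor of the compression of $W$ is nearly dominated by a triangular matrix of ones.

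Fix the internal randomness, and use $y_{m-1}$ as the $m$th query. By orthogonalizing the queries and replacing redundant ones, we may assume that $V=[v_1\,\cdots\,v_m]$ has orthonormal columns whose span contains $y_{m-1}$. Let $\zeta=\lambda_{\min}(V^TWV)$. Then
\begin{equation}\label{eqn:split}
\sqrt{\tilde\eps_{m-1}}\ge\sqrt{\zeta/\lambda_{\max}(W)}-\sqrt{\lambda_{\min}(W)/\lambda_{\max}(W)}.
\end{equation}

Put $W_0=W$, and write $W_{t-1}=\delta_t(v_t+r_t)(v_t+r_t)^T+W_t$ as in Proposition \ref{prop:wish}(i). Let $\mathcal F_t$ be generated by the pairs $(\delta_i,r_i)$ with $i\le t$. It determines $Wv_1,\dots,Wv_t$, and hence $v_{t+1}$. By induction, as in \cite{bhsw}, $W_t$ is square Wishart on $\{v_1,\dots,v_t\}^\perp$ given $\mathcal F_t$. So, given $\mathcal F_{t-1}$, the pair $(\delta_t,r_t)$ has the law in Proposition \ref{prop:wish}(i) with $k=n-t+1>n/2$.

The matrix $G$ with entries $G_{it}=v_i^T(v_t+r_t)$ is unit lower triangular, and $V^TWV=G\diag(\delta)G^T$. Hence
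$$\zeta^{-1/2}=\|\diag(\delta)^{-1/2}G^{-1}\|.$$
Let $a$ be column $s$ of $G^{-1}$. For $s-1\le t\le m$, define
$$f_t=-v_s+\sum_{i=s}^ta_i(v_i+r_i),\qquad N_t=\|f_t\|^2.$$
For $t\ge s$, row $t$ of the triangular system for $a$ says that $a_t=-v_t^Tf_{t-1}$. Thus $a_t$ is $\mathcal F_{t-1}$-measurable, $a_t^2\le N_{t-1}$, and
$$N_t-N_{t-1}=a_t^2(\|r_t\|^2-1)+2a_tf_{t-1}^Tr_t.$$
Given $\mathcal F_{t-1}$, the vector $r_t$ has mean zero and covariance at most $I/(k-2)$, and
$$\E\|r_t\|^2=\frac{k-1}{k-2},\qquad\E\|r_t\|^4=\frac{k^2-1}{(k-2)(k-4)}.$$
So $N_t-N_{t-1}$ has conditional mean $O(N_{t-1}/n)$ and conditional second moment $O(N_{t-1}^2/n)$. Therefore
$$1+\E(N_t-1)^2\le(1+O(1/n))\big(1+\E(N_{t-1}-1)^2\big).$$
Since $N_{s-1}=1$, we obtain $\E(N_t-1)^2=O(m/n)$.

For $t\ge s$, the $(t,s)$ entry of $\sqrt n\diag(\delta)^{-1/2}G^{-1}$ is at most $1+R_{ts}$ in magnitude, where $R_{ts}=|nN_{t-1}/\delta_t-1|$. The variable $\delta_t$ is independent of $N_{t-1}$, and $\E(n/\delta_t-1)^2=O(m/n)$. Hence $\E R_{ts}^2=O(m/n)$. The $m\times m$ lower triangular matrix of ones has norm $\big(2\sin\frac\pi{4m+2}\big)^{-1}=2m/\pi+O(1)$. Bounding $R$ in the Frobenius norm gives
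$$\E\sqrt{n/\zeta}\le\frac{2m}\pi+O\big(1+m\sqrt{m/n}\big).$$

The function $1/(xy)$ is convex for $x,y>0$. By Jensen's inequality and Proposition \ref{prop:wish}(ii), the first term in \eqref{eqn:split} has mean at least $1/(2\,\E\sqrt{n/\zeta})$. The second has mean at most $\sqrt{2/(n(n-2))}$, by Cauchy--Schwarz and $\lambda_{\max}(W)\ge W_{11}\sim\chi_n^2$. This completes the proof.
\end{proof}

We turn to the upper bounds. We factor $\eps_k=\rho_k\cdot(\eps_k/\rho_k)$ and bound the sum of each factor. The first bound uses the condition $A\succeq0$, through a splitting familiar from the theory of chain sequences \cite{chihara}.

\begin{lemma}\label{lm:rho}
If $c_1\ge e^{-L}$, then $\sum_{k=2}^{d-1}\rho_k\le L/4$.
\end{lemma}

\begin{proof}
Put $g_k=\beta_ku_ku_{k+1}=c_k\rho_k$ for $1\le k<d$, and $g_0=g_d=0$. The positive semidefinite matrix $\diag(u)T_d\diag(u)$ has off-diagonal entries $g_k$ and diagonal entries $u_k^2-g_{k-1}-g_k$. By strict interlacing, its pivots satisfy $\delta_k>0$ for $k<d$, and $\delta_d\ge0$. They obey
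$$\delta_{k+1}=u_{k+1}^2-g_k-g_{k+1}-g_k^2/\delta_k.$$
Set $a_k=g_k+\delta_k$ for $k\le d$, and $a_k'=g_k+g_k^2/\delta_k$ for $k<d$. Then, for $k<d$,
\begin{equation}\label{eqn:chain}
\frac1{a_k}+\frac1{a_k'}=\frac1{g_k},\qquad a_k'+a_{k+1}=u_{k+1}^2.
\end{equation}
Hence $s_k:=c_k+a_k'=c_{k+1}-a_{k+1}$ lies in $[c_k,c_{k+1}]$. For $2\le k<d$, the positive numbers $x=c_k/a_k-1$ and $y=c_k/a_k'$ have sum $1/\rho_k-1$. By convexity of $\ln(1+1/x)$,
$$\frac{s_k}{s_{k-1}}=\Big(1+\frac1x\Big)\Big(1+\frac1y\Big)\ge\Big(\frac{1+\rho_k}{1-\rho_k}\Big)^2\ge e^{4\rho_k}.$$
The product of these ratios is at most $1/c_1$.
\end{proof}

The second bound is the heart of the paper. It needs the following facts.

\begin{proposition}[\cite{elbert,watson}]\label{prop:bessel}
The function $\alpha\mapsto j_\alpha$ is continuous, increasing, and concave on $(-1,\infty)$, and $j_{-1/2}=\pi/2$. Also, $xJ_\sigma'(x)+\sigma J_\sigma(x)=xJ_{\sigma-1}(x)$.
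\end{proposition}

\begin{lemma}\label{lm:clock}
Let $L,D>0$ and $2\le M<d$. If $c_1\ge e^{-L}$ and $\eps_M\ge e^{-D}\eps_1$, then
$$\tau:=\sum_{k=2}^M\frac{\eps_k}{\rho_k}\le\frac{D^2j_{L/D-1}^2}{4L}.$$
\end{lemma}

\begin{proof}
We let step $k$ last for time $\eps_k/\rho_k$ and repeat the run periodically. With this choice of time, \eqref{eqn:green} becomes a family of constraints that are convex in $\ln c_k$ and $\ln\eps_k$, as in Kingman's theorem on positive matrices \cite{kingman}. Averaging over a period then reduces every run to a single Bessel equation.

\emph{Step 1: the first term can be replaced by an arbitrary past.} For $U\in\mathbb R$, let $\psi_U(s)=e^{(s-U)/2}\mathbf 1_{s\le U}$, and let $\Psi_U$ be the orthogonal projection onto $\psi_U$ in $L^2(\mathbb R)$. Then $\langle\psi_U,\psi_{U'}\rangle=e^{-|U-U'|/2}$. With $U_k=\ln c_k$, the vectors $\psi_{U_k}$ have the same Gram matrix as the $z_k$. So \eqref{eqn:green} reads
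$$\|\eps_1^{-1}\Psi_{U_1}+F_m\|=\eps_m^{-1},\qquad F_m=\sum_{k=2}^m\rho_k^{-1}\Psi_{U_k}.$$
Let $G$ be a finite non-negative combination of projections $\Psi_U$ with $U\le U_1$. We claim that
\begin{equation}\label{eqn:past}
\|G\|\le\eps_1^{-1}\quad\Longrightarrow\quad\|G+F_m\|\le\eps_m^{-1}.
\end{equation}
Let $\Pi$ be the projection onto $L^2(-\infty,U_1)$, so that $G\preceq\eps_1^{-1}\Pi$. Each $\Pi\psi_{U_k}$ is a multiple of $\psi_{U_1}$, so the projection $\Pi-\Psi_{U_1}$ annihilates every $\psi_{U_k}$. Thus $\eps_1^{-1}\Pi+F_m$ is the orthogonal sum of $\eps_1^{-1}(\Pi-\Psi_{U_1})$ and $\eps_1^{-1}\Psi_{U_1}+F_m$. Its norm is $\eps_m^{-1}$, which proves \eqref{eqn:past}.

\emph{Step 2: periodic extension.} Split $(0,\tau]$ into consecutive half-open intervals $I_2,\dots,I_M$ with $|I_k|=\eps_k/\rho_k$. On $I_k$, set $U(t)=U_k$ and $\ell(t)=\ln(1/\eps_k)$. Extend both functions to $\mathbb R$ by
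$$U(t+\tau)=U(t)+L,\qquad\ell(t+\tau)=\ell(t)+D.$$
The hypotheses give $U(0)\le U_1$ and $e^{\ell(0)}\le\eps_1^{-1}$. In particular, $U$ is non-decreasing. We claim that
\begin{equation}\label{eqn:allt}
\Big\|\int_{t'}^te^{\ell(s)}\Psi_{U(s)}\,ds\Big\|\le e^{\ell(t)}\qquad\text{for all }t'<t.
\end{equation}
Translation is unitary on $L^2(\mathbb R)$, so adding $\tau$ to $t'$ and $t$ multiplies both sides by $e^D$. The integrand is positive semidefinite. It therefore suffices to treat $t\in I_m$ and $t'=-r\tau$, for $r=0,1,\dots$, which we do by induction on $r$.

Let $G$ be the integral over $(-r\tau,0]$. If $r=0$, then $G=0$. Otherwise $\|G\|\le e^{\ell(0)}\le\eps_1^{-1}$, by the case $r-1$ with $t=\tau$, shifted by one period. The integral over $(0,t]$ is at most $F_m$ in the semidefinite order. Now \eqref{eqn:past} gives \eqref{eqn:allt}.

\emph{Step 3: averaging.} Consider the map $Tf=\int_0^Xf(x)e^{\ell(t-x)/2}\psi_{U(t-x)}\,dx$ from $L^2(0,X)$ to $L^2(\mathbb R)$. The operator in \eqref{eqn:allt} with $t'=t-X$ is $TT^*$, so $\|Tf\|^2\le e^{\ell(t)}\|f\|^2$. Letting $X\to\infty$, we find that every non-negative $f\in L^2(0,\infty)$ satisfies
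$$\int_0^\infty\!\!\int_0^\infty f(x)f(y)\,e^{-\Theta_t(x,y)/2}\,dx\,dy\le\|f\|^2,$$
where
$$\Theta_t(x,y)=2\ell(t)-\ell(t-x)-\ell(t-y)+|U(t-x)-U(t-y)|.$$
The functions $\ell(t)-Dt/\tau$ and $U(t)-Lt/\tau$ are periodic, and $U$ is monotone. So the mean of $\Theta_t(x,y)$ over $t\in(0,\tau]$ is $(D(x+y)+L|x-y|)/\tau$. We average over $t$, apply Jensen's inequality for each $(x,y)$, and rescale $x$ and $y$ by $\tau$. The result is that, for all non-negative $f\in L^2(0,\infty)$,
\begin{equation}\label{eqn:kernel}
\tau\int_0^\infty\!\!\int_0^\infty f(x)f(y)\,e^{-D(x+y)/2-L|x-y|/2}\,dx\,dy\le\|f\|^2.
\end{equation}

\emph{Step 4: the test function.} Let $\sigma=L/D$, $j=j_{\sigma-1}$, and $g(x)=J_\sigma(je^{-Dx/2})$. Since $j<j_\sigma$, the function $g$ is positive on $[0,\infty)$. Bessel's equation and Proposition \ref{prop:bessel} give
$$-g''+\frac{L^2}4g=\frac{D^2j^2}4e^{-Dx}g,\qquad g'(0)=\frac L2g(0),\qquad g(\infty)=0.$$
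With these boundary conditions, the operator on the left has Green function $L^{-1}e^{-L|x-y|/2}$. Hence $f=e^{-Dx/2}g$ is an eigenfunction of the kernel in \eqref{eqn:kernel}, with eigenvalue $4L/(D^2j^2)$. Substituting it completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:sum}]
In Theorem \ref{thm:sum} we may assume that $2\le M<d$, since otherwise the sum is zero. By Cauchy--Schwarz and Lemmas \ref{lm:rho} and \ref{lm:clock},
$$\Big(\sum_{m=2}^M\sqrt{\eps_m}\Big)^2\le\sum_{m=2}^M\rho_m\sum_{m=2}^M\frac{\eps_m}{\rho_m}\le\frac L4\cdot\frac{D^2j_{L/D-1}^2}{4L},$$
which is \eqref{eqn:sum}.

Now let $M\ge2$ be arbitrary, let $c_1\ge e^{-L}$, and let $D\ge2\ln M$. Apply \eqref{eqn:sum} up to the last index $m\le M$ with $\eps_m\ge M^{-2}$, if there is one. The first term of the sum is at most $1$, and the terms with $\eps_m<M^{-2}$ total at most $1$. Thus
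\begin{equation}\label{eqn:cut}
\sum_{m=1}^M\sqrt{\eps_m}\le2+\frac D4j_{L/D-1}.
\end{equation}

For $b\sim\mathcal U(S^{n-1})$, take $L=-\ln\big((b^T\varphi_1)^2\big)$, where $\varphi_1$ is a fixed unit top eigenvector. Then $e^{-L}$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution, so
$$\E L=\frac{\Gamma'(n/2)}{\Gamma(n/2)}-\frac{\Gamma'(1/2)}{\Gamma(1/2)}\le\bar L:=\ln n+1.271.$$
By Proposition \ref{prop:bessel} and Jensen's inequality, \eqref{eqn:cut} holds in expectation with $\bar L$ in place of $L$. The choice $D=2\ln M$ gives the upper bound in (iii). Since $\eps_m=0$ almost surely for $m\ge n$, the choice $M=n$ and $D=2\bar L$ bounds the sum in (i) by $2+\frac\pi4\bar L<\frac\pi4\ln n+3$.
\end{proof}

\section{Attainable Convergence Curves}

We now determine how the budget can be spent on a single time scale $s=s(n)$. Given $A_n\in\mathcal S^n$ and $b\sim\mathcal U(S^{n-1})$, define the rescaled convergence curve
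$$h_n(t)=\frac s{\ln n}\,\artanh\sqrt{\eps_{\lceil ts\rceil}(A_n,b)},\qquad t>0.$$
If $s=\ln n$, then $h_n\to h$ says that the error at step $t\ln n$ tends to $\tanh^2h(t)$. If $s\gg\ln n$, it says that the error at step $ts$ is $(h(t)^2+o(1))\ln^2n/s^2$.

\begin{theorem}\label{thm:curves}
Let $\ln n\le s\le n/\ln^3n$ for all large $n$, and let $h:(0,\infty)\to[0,\infty)$ be non-increasing. There are matrices $A_n\in\mathcal S^n$ such that $h_n(t)\to h(t)$ in probability at every continuity point of $h$ if and only if
$$\int_0^\infty h(t)\,dt\le\frac14.$$
\end{theorem}

The matrices come from the following lemma, which builds a Jacobi matrix by forcing equality in the convexity step of Lemma \ref{lm:rho}.

\begin{lemma}\label{lm:build}
Let $\theta_1\ge\dots\ge\theta_N>0$ and $e_m=\tanh^2\theta_m$. There is a probability measure $\mu$ with $N+1$ atoms in $[0,1]$ such that
$$\mu(\{0\})\ge\exp\Big(-4\sum_k\theta_k\Big)\qquad\text{and}\qquad\eps_m(\mu)\ge e_m\quad\text{for all }m\le N.$$
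At most $1+e_1\sum_k\coth\theta_k$ of its atoms lie in $[0,e_1]$.
\end{lemma}

\begin{proof}
Let $s_k=\exp(-4\sum_{i>k}\theta_i)$ for $0\le k\le N$. For $1\le k\le N$, let
$$c_k=\sqrt{s_{k-1}s_k},\qquad g_k=c_k\tanh\theta_k,\qquad a_k=c_k-s_{k-1},\qquad a_k'=s_k-c_k.$$
Put $c_0=0$, $c_{N+1}=1$, $a_{N+1}=0$, and $u_k=\sqrt{c_k-c_{k-1}}$. Then \eqref{eqn:chain} holds for $k\le N$, and $a_1\le u_1^2$. Define a symmetric matrix $B$ of order $N+1$ by
$$x^TBx=\sum_{k=1}^Ng_k\Big(\frac{x_k}{u_k}-\frac{x_{k+1}}{u_{k+1}}\Big)^2.$$
By Cauchy--Schwarz and \eqref{eqn:chain}, the $k$th term is at most $a_kx_k^2/u_k^2+a_k'x_{k+1}^2/u_{k+1}^2$. Hence $0\preceq B\preceq I$ and $Bu=0$.

Let $\mu$ be the spectral measure of $B$ at the first coordinate vector, so that $\mu(\{0\})=c_1\ge s_0$. The matrix $I-B$ is tridiagonal with positive off-diagonal entries, so it is its own Lanczos matrix. The symbols $u_k$ and $c_k$ therefore have their meanings from Section 2, and $\rho_k=\tanh\theta_k$. Since $\theta_k\ge\theta_m$ for $k\le m$, \eqref{eqn:green} gives
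$$\frac1{\eps_m(\mu)}\le\frac1{e_m}\Big\|\sum_{k=1}^N\tanh\theta_k\,z_kz_k^T\Big\|.$$
The norm on the right is the spectral radius of the positive matrix with entries $z_j^Tz_k\tanh\theta_k$. We have
$$2c_k^{1/2}\sinh\theta_k=s_k^{1/2}-s_{k-1}^{1/2},\qquad2c_k^{-1/2}\sinh\theta_k=s_{k-1}^{-1/2}-s_k^{-1/2}.$$
So the sums over $k<j$ and $k>j$ telescope, and
$$\sum_k(z_j^Tz_k\tanh\theta_k)\cosh\theta_k\le\tfrac12e^{-\theta_j}+\sinh\theta_j+\tfrac12e^{-\theta_j}=\cosh\theta_j.$$
The spectral radius is thus at most $1$, and $\eps_m(\mu)\ge e_m$.

By Lemma \ref{lm:green}, the inverse of the leading $N\times N$ block of $B$ has trace $\sum_k\coth\theta_k$. That block therefore has at most $e_1\sum_k\coth\theta_k$ eigenvalues in $[0,e_1]$. By interlacing, $B$ has at most one more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curves}]
Write $o_P(1)$ for a quantity that tends to zero in probability. Suppose that $\ln(1/c_1)\le(4H+o_P(1))\ln n$ for a constant $H$, and fix $0=t_0<t_1<\dots<t_r$. Using \eqref{eqn:cosh} with $m_i=\lceil t_is\rceil$ for $i\ge1$, together with $\ln\cosh x\ge x-\ln2$, we get
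\begin{equation}\label{eqn:riemann}
\sum_{i=1}^r(t_i-t_{i-1})h_n(t_i)\le H+o_P(1).
\end{equation}
For any sequence of matrices we may take $H=1/4$, since $n(b^T\varphi_1)^2$ converges in law to $\chi_1^2$. Choosing the $t_i$ among the continuity points of $h$ and refining the partition proves necessity.

For sufficiency, first let $h$ be a left-continuous step function with finitely many steps, positive on $(0,t^*]$ and zero afterwards, with $H=\int h<1/4$. Apply Lemma \ref{lm:build} with
$$N=\lfloor t^*s\rfloor,\qquad\theta_k=h(k/s)\,\frac{\ln n}s.$$
All $\theta_k$ are of order $\ln n/s\le1$, and $\sum_k\theta_k\le H\ln n$. So $\mu(\{0\})\ge n^{-4H}$, and $O(\ln n)$ atoms lie in $[0,e_1]$. As $4H<1$ and $N=O(n/\ln^3n)$, Lemma \ref{lm:realize} applies. The resulting matrices satisfy $h_n(t)\ge h(t)-o_P(1)$ at every continuity point, and they satisfy \eqref{eqn:riemann} with this $H$.

These two facts force convergence. Given a continuity point $t$, fix $\delta\in(0,t/2)$ with $h$ constant on $[t-2\delta,t]$. For any $\eta>0$, there is a partition by continuity points in which $t-\delta$ and $t$ are consecutive and $\sum_i(t_i-t_{i-1})h(t_i)\ge H-\eta$. Subtracting this from \eqref{eqn:riemann} gives $\delta(h_n(t)-h(t))\le\eta+o_P(1)$. Hence $h_n(t)\to h(t)$ in probability.

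For general $h$, let $\Delta(f,g)=\int_0^\infty\min\{1,|f-g|\}e^{-t}dt$. By monotonicity, the convergence in the theorem is equivalent to $\E\Delta(h_n,h)\to0$. By the triangle inequality, the set of $h$ for which $\inf_{A_n}\E\Delta(h_n,h)\to0$ is closed under $\Delta$-limits. Every non-increasing $h\ge0$ with $\int h\le1/4$ is a $\Delta$-limit of the step functions just treated. This completes the proof.
\end{proof}

The simplest curve, $h=\frac14\mathbf 1_{(0,1]}$, holds the error at $(1+o(1))\tanh^2(\ln n/4s)$ for about $s$ steps, and \eqref{eqn:riemann} shows that no higher plateau of this length exists. The curve $h(t)=c/t$, which would saturate \eqref{eqn:kw} up to a constant at every step, is impossible for every $c>0$.

\section{Estimates for Expected Error and Arbitrary Eigenvalues}

Theorem \ref{thm:main} bounds $\E\sqrt{\eps_m}$, whereas \eqref{eqn:kw} concerns the larger quantity $\sqrt{\E\eps_m}$. The same leading constant holds for both.

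\begin{theorem}\label{thm:mean}
For $b\sim\mathcal U(S^{n-1})$, as $n\to\infty$,
$$\sup_{A\in\mathcal S^n}\sum_{m\ge1}\sqrt{\E\eps_m}=\frac\pi4\ln n+O\big(\sqrt{\ln n}\,\ln\ln n\big).$$
Consequently, uniformly in $A\in\mathcal S^n$ and $K>0$,
$$\frac1{\ln n}\sum_{m:\ \E\eps_m>K^2/m^2}\frac1m\le\frac{\pi+o(1)}{4K}.$$
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:main}(ii), and the second statement follows from the first. For the upper bound, we compare the random run with a deterministic one for as long as the top eigenvector has small weight, and restart afterwards.

Let $x_i=1-\lambda_i$ and $\bar\eps_m=\eps_m(\sum_i\delta_{x_i})$. By \eqref{eqn:cut} with $L=\ln n$ and $D=2\ln n$,
$$\sum_m\sqrt{\bar\eps_m}\le\frac\pi4\ln n+2.$$
Let $\eta=1/\ln n$, and assume that $\eta\le1/8$. For a polynomial $P$ that does not vanish at every $x_i$, write $q_i=P(x_i)^2/\sum_jP(x_j)^2$ and $Z=\sum_iq_iY_i$. Let $m^*\le\infty$ be the first $m$ for which some $P\in\mathcal P_{m-1}$ has $q_1>\eta$.

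First let $m<m^*$. We claim that $\E\eps_m\le(1+8\eta)\bar\eps_m$. This is clear if $\bar\eps_m=0$. Otherwise, let $P$ be the minimizer for $\bar\eps_m$. Its zeros exceed $\bar\eps_m$, so $|P|\le|P(0)|$ on $[0,2\bar\eps_m]$. The indices with $x_i\le2\bar\eps_m$ therefore have $q_i\le\eta$, and by Markov's inequality their $q_i$ sum to at least $1/2$. Using $1+2tq\ge(1+2t\eta)^{q/\eta}$ for $0\le q\le\eta$, we get
$$\E\frac1Z=\int_0^\infty\prod_i(1+2tq_i)^{-1/2}dt\le\int_0^\infty(1+2t\eta)^{-1/(4\eta)}dt=\frac2{1-4\eta}\le4.$$
Since $\sum_iq_i(x_i-\bar\eps_m)=0$, using the same $P$ in \eqref{eqn:poly} gives
$$\eps_m-\bar\eps_m\le\sum_iq_i(x_i-\bar\eps_m)\frac{Y_i-1}Z.$$
Gaussian integration by parts gives $\E[(Y_i-1)/Z]=-2q_i\E[Y_i/Z^2]$. Dropping the terms with $x_i\ge\bar\eps_m$, we obtain
$$\E\eps_m-\bar\eps_m\le2\sum_{x_i<\bar\eps_m}q_i^2(\bar\eps_m-x_i)\,\E\frac{Y_i}{Z^2}\le2\eta\bar\eps_m\,\E\frac1Z\le8\eta\bar\eps_m.$$
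This proves the claim, and so $\sum_{m<m^*}\sqrt{\E\eps_m}\le\frac\pi4\ln n+O(1)$.

If $m^*<\infty$, take $P\in\mathcal P_{m^*-1}$ with $q_1>\eta$, and let $b'$ be the normalization of $P(A)b$. Then $\eps_{m^*+k-1}(A,b)\le\eps_k(A,b')$ for $k\ge1$. Lemma \ref{lm:cosh} applies to $b'$ with
$$L'=\ln\frac Z{q_1Y_1}\le\ln\ln n+Z+|\ln Y_1|.$$
Since $\E Z^2\le3$, we have $\E(L'+2)^2=O(\ln^2\ln n)$. By Cauchy--Schwarz,
$$\sum_{m\ge m^*}\sqrt{\E\eps_m}\le\Big(\sum_{k\le n}\frac1k\Big)^{1/2}\Big(\E\sum_kk\,\eps_k(A,b')\Big)^{1/2}=O\big(\sqrt{\ln n}\,\ln\ln n\big).$$
This completes the proof.
\end{proof}

The cumulative bound also applies inside the spectrum, if the error is measured by the distance to the nearest Ritz value.

\begin{corollary}\label{cor:arb}
For every $A\in\mathcal S^n$, every $i$, and $b\sim\mathcal U(S^{n-1})$,
$$\E\sum_{m\ge1}\min_j\frac{|\lambda_i-\lambda_j^{(m)}|}{\lambda_1-\lambda_n}\le\frac\pi2\ln n+6.$$
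\end{corollary}

\begin{proof}
Let $A'=-(A-\lambda_iI)^2$. For $m\in\{2k-1,2k\}$ we have $\K_k(A',b)\subset\K_m(A,b)$. So $\K_m(A,b)$ contains a unit vector $y$ with $\|(A-\lambda_iI)y\|\le(\lambda_1-\lambda_n)\sqrt{\eps_k(A',b)}$. Compressing $A$ to $\K_m(A,b)$ does not increase this residual, so some Ritz value lies within this distance of $\lambda_i$. Now apply Theorem \ref{thm:main}(i) to $A'$.
\end{proof}

\section{Comparison with Experimental Results}

We report no new experiments, but the results above give a new reading of those in \cite[Section 6]{urschel}. There, the average of $m^2\eps_m$ levels off near $\pi^2/16$ for the Laplacian, near $1.45$ for equally spaced eigenvalues, and near $\pi^2/4$ for the semicircle law. These are the values of $j_\alpha^2/4$ for $\alpha=-\frac12,0,\frac12$.

Since $\sum_m\sqrt{\eps_m}=\sum_m\frac1m\,(m\sqrt{\eps_m})$, Theorem \ref{thm:main}(iii) bounds the logarithmic average of $m\sqrt{\eps_m}$. In that average, the three observed levels are asymptotically the highest that any matrix can sustain for $n$, $n^{1/2}$, and $n^{1/3}$ iterations, respectively. For a fourth spectrum, the maximum over $m$ of the average of $m^2\eps_m$ was seen to grow with $n$. Theorem \ref{thm:mean} shows that values tending to infinity can occupy only a vanishing fraction of the scales of $m$. This reconciles the dimension dependence found in \cite{ser,urschel} with the dimension-free behavior observed in \cite{kw}.

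\begin{thebibliography}{99}
\small
\bibitem{ap} H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{bk} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.} 39, 2001.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020. arXiv:1911.02212.
\bibitem{chihara} T. S. Chihara. \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, 1978.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{elbert} \'A. Elbert. Concavity of the zeros of Bessel functions. \emph{Studia Sci. Math. Hungar.} 12, 1977.
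\bibitem{gps} A. Greenbaum, V. Pt\'ak, and Z. Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.} 17, 1996.
\bibitem{kingman} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12, 1961.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{kuijlaars} A. B. J. Kuijlaars. Which eigenvalues are found by the Lanczos method? \emph{SIAM J. Matrix Anal. Appl.} 22, 2000.
\bibitem{li} R.-C. Li. Sharpness in rates of convergence for the symmetric Lanczos method. \emph{Math. Comp.} 79, 2010.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{saad} Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. \emph{SIAM J. Numer. Anal.} 17, 1980.
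\bibitem{scott} D. S. Scott. How to make the Lanczos algorithm converge slowly. \emph{Math. Comp.} 33, 1979.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{szego} G. Szeg\H o. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{tropp} J. A. Tropp. Randomized block Krylov methods for approximating extreme eigenvalues. \emph{Numer. Math.} 150, 2022.
\bibitem{urschel} J. C. Urschel. Uniform error estimates for the Lanczos method. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021. arXiv:2003.09362.
\bibitem{watson} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.
\end{thebibliography}

\end{document}
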